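# Calibrating Likelihood Ratios for Causal Inference under Structure Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence region for a causal effect has to reflect that the causal structure was learned from the same data. For linear Gaussian models with $d$ variables and equal error variances, Strieder and Drton obtain such regions by inverting ordinary or dual likelihood ratio tests. They replace the unknown null distribution by a $\chi^2_d$ bound, which appears very conservative in simulations. We determine the asymptotic behavior of both statistics under arbitrary sequences of parameters. At every fixed parameter, one degree of freedom suffices. In the worst case essentially all $d$ are needed: the least favorable tail probabilities are those of $\chi^2_d$ up to an error $O(d^{-1/6}\log d)$. We then bridge this gap with critical values computed from the data. The new regions are uniformly valid and never larger than the original ones. With the dual likelihood they keep their closed form, and at every fixed parameter their intervals are shorter by a factor of order $\sqrt d$. They exclude false effects at a Kullback–Leibler separation of order $d/n$, and no uniformly valid method improves this order by more than a factor $\log^2 d$.

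**MSC:** 62D20, 62H22, 62F05.

**Keywords:** linear structural causal models, causal effects, dual likelihood, least favorable distribution, uniform coverage.

## 1. Introduction

When a causal effect is estimated from observational data, the causal graph is usually estimated as well. A confidence statement must then allow for errors in the graph and for errors in the size of the effect. If the graph is known, a single effect costs one degree of freedom in a likelihood ratio test. This article determines the cost when the graph is unknown.

We consider linear Gaussian models with equal error variances, whose graph is identifiable (Peters and Bühlmann, 2014). Strieder et al. (2021) constructed confidence regions for two variables by test inversion. Strieder and Drton (2023) treated $d$ variables, and Strieder and Drton (2024) obtained a closed form by means of the dual likelihood. In the latter two articles, hypothesis and alternative are unions over causal orderings, and the null distribution is left open. The authors bound it by $\chi^2_d$. The 2024 article reports empirical coverage of at least $0.99$ at nominal level $0.95$, which suggests that the bound is wasteful.

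We show that this impression is correct at every fixed parameter and wrong in the worst case (Section 3). Pointwise, both statistics are asymptotically dominated by $\chi^2_1$. Our main result is that $\chi^2_d$ is nevertheless least favorable, up to an error that vanishes as $d$ grows. Even the critical value $0.99\,d$ has worst-case coverage tending to zero. A substantially smaller critical value must therefore depend on the data. Section 4 constructs one that needs no tuning parameter, and shows that a cost nearly linear in $d$ is unavoidable for every method. Section 5 lists open questions, and Appendix A contains one deferred proof.

Several of our tools have precedents. Robins et al. (2003) stressed the difference between pointwise and uniform guarantees in causal inference. Drton (2009) describes likelihood ratios at fixed singular points, and Evans (2020) explains why models with a common tangent cone separate only at scales such as $n^{-1/4}$. We study uniformity through drifting parameters, as do Andrews and Guggenberger (2010). A different route to confidence regions divides the error probability between a set of orderings and regression intervals (Wang, Kolar and Drton, 2023; see also Berger and Boos, 1994). Zhao (2026) studies the length of honest intervals after causal discovery when the error variances are unrestricted.

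## 2. Background

This section fixes the model and writes the two test statistics in a common form. The dimension $d\ge2$ is fixed whenever $n\to\infty$, and $|\cdot|$ is the Euclidean norm.

### 2.1. Total Effects under Equal Error Variances

We observe $n>d$ independent copies of $X=BX+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I_d)$ and $B$ is supported on a directed acyclic graph (DAG). With $L=(I_d-B)^{-1}$, the covariance matrix is $\Sigma=\sigma^2LL^T$.

We identify a complete DAG $G$ with its ordering $<_G$ and write $p(k)$ for the set of predecessors of $k$. Let $\mathcal L(G)$ be the set of matrices that are unit lower triangular in this ordering. Writing $\Sigma_{k,l|A}$ for conditional covariances, the model for $G$ is
$$
\mathcal M(G)=\{\sigma^2LL^T:\sigma^2>0,\ L\in\mathcal L(G)\}=\{\Sigma:\Sigma_{k,k|p(k)}\text{ does not depend on }k\}.
$$
Put $\mathcal M=\bigcup_G\mathcal M(G)$, and call $G$ *valid* for $\Sigma$ if $\Sigma\in\mathcal M(G)$. Every $\Sigma\in\mathcal M$ determines $B$ (Peters and Bühlmann, 2014; Chen, Drton and Wang, 2019). For fixed nodes $i\ne j$, the total effect of $i$ on $j$ is
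$$
\psi(\Sigma)=L_{j,i}=\Sigma_{j,i|p(i)}/\Sigma_{i,i|p(i)},
$$
computed in any valid ordering. We write $\mathcal M_\psi$ for the set of $\Sigma\in\mathcal M$ with effect $\psi$.

### 2.2. Confidence Regions from Likelihood Ratios

Let $\widehat\Sigma$ be the sample covariance matrix. After maximization over $\sigma^2$, the ordinary and the dual log-likelihood equal $-\frac{nd}2\log J(L)$ up to a constant, where, respectively,
$$
J(L)=\operatorname{tr}(L^{-1}\widehat\Sigma L^{-T})\qquad\text{and}\qquad J(L)=\operatorname{tr}(L^T\widehat\Sigma^{-1}L).
$$
Our results hold for both choices unless stated otherwise. Let $Q(G)$ be the infimum of $J$ over $\mathcal L(G)$. Let $Q_\psi(G)$ be the infimum under the constraint $L_{j,i}=\psi$, with $\inf\emptyset=\infty$, and put $K=\min_GQ(G)$. The statistic for testing $\mathcal M_\psi$ within $\mathcal M$ is $\lambda_n^{(\psi)}=\min_G\lambda_n^{(\psi)}(G)$, where
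$$
\lambda_n^{(\psi)}(G)=S_n(G)+E_n^{(\psi)}(G),\qquad S_n(G)=nd\log\frac{Q(G)}K,\qquad E_n^{(\psi)}(G)=nd\log\frac{Q_\psi(G)}{Q(G)}.
$$
Both parts are nonnegative. The region $C_n$ of Strieder and Drton consists of all $\psi$ such that $\lambda_n^{(\psi)}(G)\le\chi^2_{d,1-\alpha}$ for some $G$ with $i<_Gj$, or $\lambda_n^{(\psi)}(G)\le\chi^2_{d-1,1-\alpha}$ for some $G$ with $j<_Gi$.

To evaluate these quantities, factor $\widehat\Sigma=\widehat L\operatorname{diag}(s)\widehat L^T$ with $\widehat L\in\mathcal L(G)$ and $s_k=\widehat\Sigma_{k,k|p(k)}$. Write $L=\widehat L(I+N)$ and $(I+N)^{-1}=I+N'$, where $N$ and $N'$ are strictly triangular. The two objectives become
$$
J=\sum_ks_k+\sum_{k,l}s_l(N'_{k,l})^2\qquad\text{and}\qquad J=\sum_ks_k^{-1}+\sum_{k,l}s_k^{-1}N_{k,l}^2. \tag{1}
$$
Hence $Q(G)=\sum_ks_k^{\pm1}$. If $i<_Gj$, the constraint $L_{j,i}=\psi$ reads
$$
\sum_{k>_Gi}\widehat L_{j,k}N_{k,i}=\psi-\widehat L_{j,i}. \tag{2}
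$$

## 3. The Null Distribution of the Likelihood Ratio

We first approximate the statistics along arbitrary sequences in $\mathcal M$. We then construct sequences that are nearly least favorable.

### 3.1. Limits under Drifting Parameters

Let $\Sigma_n\in\mathcal M(G_0)$ be the true covariance matrix at sample size $n$. For each ordering $G$, define $v_n(G)\in\mathbb R^d$ by
$$
v_n(G)_k=\sqrt{n/2}\,\log\frac{(\Sigma_n)_{k,k|p(k)}}{(\det\Sigma_n)^{1/d}},
$$
and define $Y_n(G)$ in the same way from $\widehat\Sigma$. The coordinates of both vectors sum to zero, and $v_n(G)=0$ exactly when $G$ is valid.

We call $G$ *near* if $v_n(G)$ converges to a limit $v(G)$, and *far* if $|v_n(G)|\to\infty$. The sequence $\Sigma_n$ is *settled* if every ordering is near or far. In that case, $V$ denotes the set of limits, which contains $0$. Every sequence in $\mathcal M$ has a settled subsequence within a single $\mathcal M(G_0)$. Uniform statements can therefore be checked along settled sequences.

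Let $\psi_n$ be the hypothesized effect. For $i<_Gj$, let $T_n(G)$ be $\sqrt n$ times the sample partial correlation of $X_i$ and $X_j-\psi_nX_i$ given $X_{p(i)}$. For $j<_Gi$, put $T_n(G)=0$ if $\psi_n=0$ and $T_n(G)=\infty$ otherwise. Finally, let $Z\sim N(0,I_d-\mathbf 1\mathbf 1^T/d)$ and $W\sim N(0,1)$ be independent.

**Theorem 3.1.** *Let $\Sigma_n\in\mathcal M(G_0)$ be settled, and put $Z_n=Y_n(G_0)$.*

*a) If $G$ is near, then $Y_n(G)=Z_n+v(G)+o_P(1)$ and*
$$
S_n(G)=|Z_n+v(G)|^2-\min_{v\in V}|Z_n+v|^2+o_P(1).
$$
*If $G$ is far, then $|Y_n(G)|$ and $S_n(G)$ tend to infinity in probability.*

*b) Let $G$ be near. If $T_n(G)=O_P(1)$, then $E_n^{(\psi_n)}(G)=T_n(G)^2+o_P(1)$. If $|T_n(G)|\to\infty$ in probability, then so does $E_n^{(\psi_n)}(G)$.*

*c) We have $Z_n\to Z$ in distribution. If $\psi_n=\psi(\Sigma_n)$ and $i<_{G_0}j$, then $(Z_n,T_n(G_0))\to(Z,W)$ in distribution.*

The theorem needs no bounds on edge weights or condition numbers.

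*Proof.* By scaling, assume $\sigma^2=1$. The operator norm $\eta$ of $\Sigma_n^{-1/2}\widehat\Sigma\Sigma_n^{-1/2}-I$ has a distribution free of $\Sigma_n$, and $\eta=O_P(n^{-1/2})$. The inequalities $(1-\eta)\Sigma_n\preceq\widehat\Sigma\preceq(1+\eta)\Sigma_n$ pass to linear images and to Schur complements. Thus,
$$
Y_n(G)=v_n(G)+O_P(1),\qquad\widehat\rho=\rho+O_P(n^{-1/2}), \tag{3}
$$
where $\rho$ is any partial correlation of linear combinations of $X$ and $\widehat\rho$ is its sample version.

a) For a set of nodes $A$, put $f(A)=\log\det(\Sigma_n)_{A,A}$. Factor this determinant into conditional variances in the order $G_0$. Each factor is at least one, so $f\ge0$, with equality on the initial segments of $G_0$. Koteljanskii's inequality (Horn and Johnson, 2013, Section 7.8) states that
$$
f(A\cup A')+f(A\cap A')\le f(A)+f(A').
$$
Let $G$ be near, and let $A$ and $A'$ be initial segments of $G$ and $G_0$, respectively. It follows that
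$$
f(A\cup A')\le f(A)=\sqrt{2/n}\sum_{k\in A}v_n(G)_k=O(n^{-1/2}). \tag{4}
$$

Transform $G_0$ into $G$ by adjacent transpositions: move the first node of $G$ to the front, then its second node to the second place, and so on. Every initial segment that occurs is a union as in (4). Suppose one step exchanges $a$ and $b$ after the initial segment $A$, and let $\rho$ be their partial correlation given $A$. This step changes two log conditional variances by $\pm\log(1-\rho^2)$ and leaves the others fixed. Moreover,
$$
-\log(1-\rho^2)=f(A\cup\{a\})+f(A\cup\{b\})-f(A)-f(A\cup\{a,b\})=O(n^{-1/2}).
$$
Hence $\rho=O(n^{-1/4})$, and (3) gives $\sqrt n\{\log(1-\widehat\rho^2)-\log(1-\rho^2)\}=O_P(n^{-1/4})$. Summing over the steps yields $Y_n(G)-Z_n=v_n(G)+o_P(1)$.

By (1), $S_n(G)=F_n(Y_n(G))-\min_{G'}F_n(Y_n(G'))$, where
$$
F_n(y)=nd\log\Big(\frac1d\sum_k\exp\big(\pm\sqrt{2/n}\,y_k\big)\Big).
$$
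On the hyperplane $\sum_ky_k=0$, the functions $F_n$ are convex, vanish at zero, and converge locally uniformly to $|y|^2$. In particular, $F_n(y_n)\to\infty$ whenever $|y_n|\to\infty$. Together with (3), this proves a).

b) The case $j<_Gi$ is immediate. Otherwise, apply Lemma 3.2 below. Since the lemma holds for all deterministic sequences, it also holds in probability.

c) Let $\varepsilon^{(1)},\dots,\varepsilon^{(n)}$ be the errors in the sample. Up to $o_P(1)$, the vector $Z_n$ is obtained by centering the vector with coordinates $(2n)^{-1/2}\sum_t\{(\varepsilon_k^{(t)})^2-1\}$. At the true effect, $X_j-\psi_nX_i$ does not involve $\varepsilon_i$. Hence
$$
T_n(G_0)=n^{-1/2}\sum_t\varepsilon_i^{(t)}a_n^T\varepsilon^{(t)}+o_P(1)
$$
for a deterministic unit vector $a_n$ supported on the successors of $i$. The normalized sums of squares and of cross products are jointly asymptotically standard normal, which gives the claim. ∎

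The proof used the following deterministic fact.

**Lemma 3.2.** *Let $i<_Gj$, and compute all statistics from a sequence of positive definite matrices for which all ratios $s_k/s_l$ tend to one. Then $E_n^{(\psi_n)}(G)=T_n(G)^2+o(1)$ whenever one of the two sides is bounded.*

*Proof.* Rescale so that all $s_k\to1$, and put $\rho=T_n(G)/\sqrt n$. The least value of $\|N\|_F^2$ under (2) is
$$
\frac{(\psi_n-\widehat L_{j,i})^2}{\sum_{k>_Gi}\widehat L_{j,k}^2}=(1+o(1))\frac{s_i(\psi_n-\widehat L_{j,i})^2}{\sum_{k>_Gi}s_k\widehat L_{j,k}^2}=(1+o(1))\frac{\rho^2}{1-\rho^2}.
$$
If one of $N$ and $N'$ tends to zero, then $\|N'\|_F=(1+o(1))\|N\|_F$. By (1), therefore, $Q_{\psi_n}(G)-Q(G)=(1+o(1))\rho^2$ whenever either side tends to zero. The claim follows because $Q(G)\to d$. ∎

**Corollary 3.3.** *For every fixed $\Sigma\in\mathcal M_\psi$ and every $x>0$,*
$$
\limsup_{n\to\infty}P_\Sigma(\lambda_n^{(\psi)}>x)\le P(\chi_1^2>x).
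$$
*If $\Sigma$ has only one valid ordering and $i$ precedes $j$ in it, then $\lambda_n^{(\psi)}\to\chi^2_1$ in distribution.*

*Proof.* Valid orderings have $v_n(G)=0$, and all others are far. Thus $V=\{0\}$, and up to $o_P(1)$ the statistic is the minimum of $T_n(G)^2$ over the valid orderings. Apply Theorem 3.1c). ∎

### 3.2. The Least Favorable Distribution

Corollary 3.3 suggests replacing $\chi_d^2$ by $\chi^2_1$. Our main result shows that uniform coverage allows almost no reduction.

**Theorem 3.4.** *There is an absolute constant $c_0$ such that, with $\delta_d=c_0d^{-1/6}\log d$, the following holds for all $d\ge2$ and $x>0$. As $n\to\infty$, every limit point of*
$$
\sup_{\Sigma\in\mathcal M}P_\Sigma\big(\lambda_n^{(\psi(\Sigma))}>x\big)
$$
*lies between $P(\chi_d^2>x)-\delta_d$ and $P(\chi_d^2>x)$. Every limit point of the worst-case coverage $\inf_{\Sigma\in\mathcal M}P_\Sigma(\psi(\Sigma)\in C_n)$ lies in $[1-\alpha,1-\alpha+\delta_d]$.*

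Thus both leading terms of $\chi^2_{d,1-\alpha}=d+\sqrt{2d}\,\Phi^{-1}(1-\alpha)+O(1)$ are necessary. For critical values $x_d$ with $(d-x_d)/\sqrt d\to\infty$, the asymptotic worst-case coverage tends to zero as $d\to\infty$.

*Proof.* Along a settled sequence, Theorem 3.1 gives, at the true effect,
$$
\lambda_n^{(\psi_n)}(G_0)\le|Z_n|^2+T_n(G_0)^2+o_P(1).
$$
The right side converges to $\chi^2_d$ if $i<_{G_0}j$, and to $\chi^2_{d-1}$ otherwise. This proves the upper bound on the tail and the lower bound on the coverage.

For the other bounds, we may assume that $d$ is large. Let $\xi\sim N(0,I_d)$. Lemmas 3.5 and 3.6 below provide a settled sequence with $\psi_n=\psi(\Sigma_n)\ne0$ such that, with probability at least $1-3/d$,
$$
\min_{G\text{ near},\ i<_Gj}|\xi+v(G)|^2-\min_{v\in V}|\xi+v|^2\ \ge\ |\xi|^2-O(d^{1/3}\log d). \tag{5}
$$
All $v\in V$ are orthogonal to $\mathbf 1$, so centering $\xi$ does not change the left side. By Theorem 3.1, that side is the limit in distribution of $\min_{G:\,i<_Gj}S_n(G)$. This minimum is a lower bound for $\lambda_n^{(\psi_n)}$ because $\psi_n\ne0$.

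The density of $\chi_d^2$ is $O(d^{-1/2})$, so (5) gives
$$
\liminf_nP_{\Sigma_n}(\lambda_n^{(\psi_n)}>x)\ge P(\chi_d^2>x)-O(d^{-1/6}\log d).
$$
Finally, the nonzero value $\psi_n$ belongs to $C_n$ exactly when $\lambda_n^{(\psi_n)}\le\chi^2_{d,1-\alpha}$. ∎

The first lemma reduces the choice of $\Sigma_n$ to a combinatorial problem. A *network* on the $d$ nodes consists of symmetric edge weights $w_{k,l}\ge0$ and a set of directed *links* $g\Rightarrow k$, such that no node is both the tail of a link and the head of a link. An ordering is *admissible* if the tail of every link precedes its head. The *load* of node $k$ is
$$
\omega_k(G)=\sum_{l>_Gk}w_{k,l}.
$$
Load vectors are vertices of a graphical zonotope (see Postnikov, 2009). Edges will become effects of order $n^{-1/4}$, and links will become effects of fixed size.

**Lemma 3.5.** *For every network and every admissible $G_0$, there is a settled sequence $\Sigma_n^{G_0}\in\mathcal M(G_0)$ whose near orderings are the admissible ones, with*
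$$
v(G)=\omega(G)-\omega(G_0).
$$
*If $i<_{G_0}j$, node $j$ is not the head of a link, and $w_{l,j}=0$ for all $l<_{G_0}i$, then $\psi(\Sigma_n^{G_0})=(2/n)^{1/4}\sqrt{w_{i,j}}$.*

*Proof.* Put $\tau=(2/n)^{1/4}$. Let $\Gamma$ have off-diagonal entries $\tau\sqrt{w_{k,l}}$, and choose its diagonal recursively along $G_0$ so that $\Gamma_{k,k|p(k)}=1$ for all $k$. Then $\Gamma$ is positive definite, and for fixed weights,
$$
\Gamma_{k,k}=1+\tau^2\sum_{l<_{G_0}k}w_{k,l}+O(\tau^3),\qquad\Gamma_{k,k|A}=\Gamma_{k,k}-\tau^2\sum_{l\in A}w_{k,l}+O(\tau^3). \tag{6}
$$
Let $L_0=I+\sum_{g\Rightarrow k}e_ke_g^T$ and $\Sigma_n^{G_0}=L_0\Gamma L_0^T$.

If $G$ is admissible, then $L_0\in\mathcal L(G)$, so $\Sigma_n^{G_0}$ and $\Gamma$ have the same conditional variances along $G$. Thus $\Sigma_n^{G_0}\in\mathcal M(G_0)$, and (6) gives the formula for $v(G)$. The limit matrix $L_0L_0^T$ belongs to the DAG formed by the links. By identifiability, no inadmissible ordering is valid for it, so every such ordering is far. Under the last conditions of the lemma, the effect is $\Gamma_{j,i|p(i)}=\Gamma_{j,i}$. ∎

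**Lemma 3.6.** *For all large $d$, there are a network with $w_{i,j}>0$ and an admissible $G_0$ that satisfy the last conditions of Lemma 3.5 and have the following property. With probability at least $1-3/d$ over $\xi\sim N(0,I_d)$,*

*a) $|\xi+v(G)|^2\ge|\xi|^2$ for every admissible $G$ with $i<_Gj$, and*

*b) $|\xi+v(G)|^2=O(d^{1/3}\log d)$ for some admissible $G$.*

In words, no ordering that keeps $i$ before $j$ improves on the truth, whereas reversing this pair allows almost all of the noise to be fitted.

### 3.3. Construction of the Network

We build the network along a path $u_1,\dots,u_T$, called the *backbone*, whose edge $u_tu_{t+1}$ has weight $A_t$. The backbone is cut into consecutive segments of the form
$$
h_0,\dots,h_M,\ g,\ h'_{M'},\dots,h'_0.
$$
The nodes $h_s$ and $h_s'$ are called *hubs*. A segment and $b$ further *free nodes* form a *block*. Each free node $k$ receives a link $g\Rightarrow k$. It is also joined to each hub $u$ of its block by an edge whose weight $w(u)$ depends only on the hub.

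In an admissible ordering, a free node comes after $g$. Its possible loads therefore depend on the direction of the segment:

- If the segment is ordered forward, the load is zero or a sum $w(h_0')+\dots+w(h_s')$.
- If the segment is ordered backward, the load is zero or a sum $w(h_0)+\dots+w(h_s)$.

Each sum is obtained by inserting the node into the gap of the backbone just before $h_s'$ or $h_s$, respectively. Different free nodes can be placed independently. With $w(g)=0$, an interior backbone node has load
$$
A_{t-1}1\{u_t<_Gu_{t-1}\}+A_t1\{u_t<_Gu_{t+1}\}+w(u_t)\,\#\{\text{free nodes of its block after }u_t\}. \tag{7}
$$

We will make the forward loads coarse and the backward loads fine. The backbone weights will be so large that reversing only a part of the backbone does not pay.

*Proof of Lemma 3.6.* All implied constants in this proof are absolute. Put
$$
R=4\sqrt{\log d},\qquad\kappa=2000R,\qquad r=\lfloor(d/8)^{1/3}\rfloor.
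$$
We use $2r$ blocks, with indices $m=1,2,\dots,r,r,\dots,2,1$. A block of index $m$ has $b\in[m^2,100m^2]$ free nodes and $M'=0$. Let $i$ be the last backbone node in the first $r$ blocks, and let $j$ be the next backbone node. The ordering $G_0$ follows the backbone forward and places the free nodes of each block between $g$ and $h_0'$. The last conditions of Lemma 3.5 then hold.

*Step 1: A grid of normal quantiles.* Fix a block and put $q_k=\Phi^{-1}(k/(b+1))$ for $1\le k\le b$. Then $|q_k|\le R/2$ and $\sum_kq_k=0$. The derivative of $\Phi^{-1}$ is $1/H$, where $H=\Phi'\circ\Phi^{-1}$ is concave and vanishes at $0$ and $1$. Concavity gives $H(u+\frac1{b+1})\ge H(u)/2$ for $u\le\frac{b-1}{b+1}$. Hence each gap $q_{k+1}-q_k$ is at most twice the preceding gap.

Define $1=a_0<\dots<a_M=b$ as follows. Let $a_s$ be the least $a>a_{s-1}$ with $(a-a_{s-1})(q_a-q_{a_{s-1}})\ge R$, or $b$ if there is none. For $1\le s\le M$, put $n_s=a_s-a_{s-1}$ and $w_s=q_{a_s}-q_{a_{s-1}}$. Then
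$$
\sum_{s=1}^Mw_s\le R,\qquad n_sw_s\ge R\ \ (s<M),\qquad n_sw_s\le6R,\qquad M\le\sqrt b+1\le11m. \tag{8}
$$
The third bound is clear if $n_s=1$. Otherwise, the last increment of $a$ at most doubles the first factor and at most triples the second. The fourth bound follows from $(M-1)\sqrt R\le\sum_s\sqrt{n_sw_s}\le\sqrt{bR}$.

A block has $b+M+3\le114m^2$ nodes. For large $d$, the total number of nodes is at most $d$ if every block has $b=m^2$, and exceeds $d$ if every block has $b=100m^2$. Increasing one $b$ by one changes the total by $O(r)$. We can thus choose the sizes so that only $O(r)$ of the $d$ nodes are left over. These stay isolated.

*Step 2: The weights.* Put $\bar x_0=0$ and $\bar x_s=(a_{s-1}+a_s)/2$ for $s\ge1$, and let
$$
\beta=bq_1+\sum_{s=1}^Mw_s(b-\bar x_s).
$$
Subtracting the identity $0=bq_1+\sum_{k<b}(q_{k+1}-q_k)(b-k)$ shows that $|\beta|\le\frac12\sum_sn_sw_s\le33Rm$. Let $\mu=(\beta\pm\kappa m)/b$, with the plus sign in the first $r$ blocks and the minus sign in the others. Then $b|\mu|\le2\kappa m$ and $b\mu^2\le4\kappa^2$. Choose the positive hub weights
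$$
w(h_0')=R+|\mu|,\qquad w(h_0)=w(h_0')-\mu+q_1,\qquad w(h_s)=w_s\quad(s\ge1).
$$
Both $b\,w(h_0')$ and $b\sum_{s\ge0}w(h_s)$ are at most $U_m:=150Rm^2+4\kappa m$.

To define the backbone weights, put
$$
e(h_s)=w(h_s)(\bar x_s-b),\qquad e(g)=0,\qquad e(h_0')=b\,w(h_0'),
$$
and set $A_0=100\kappa$ and $A_t=A_{t-1}+e(u_t)$. The sum of $e$ over a block is $b\mu-\beta=\pm\kappa m$, so $A_T=A_0$. On entering a block of index $m$, the sequence $A_t$ is at least $A_0+\kappa m(m-1)/2$. Within the block it falls by at most $U_m$. Hence every backbone edge that meets this block satisfies
$$
A_t-U_m\ge\kappa\big(100+\tfrac12m^2-\tfrac{17}2m\big)-300Rm^2\ge\tfrac14\kappa m^2-300Rm^2=200Rm^2. \tag{9}
$$
In particular, all backbone weights are positive.

In Steps 3 and 4 we assume that $\max_k|\xi_k|\le R/2$, which has probability at least $1-2/d$.

*Step 3: Orderings with $i$ before $j$.* Let $G$ be admissible with $i<_Gj$, and write $v=v(G)$. Consider the maximal run of forward backbone edges that contains $ij$.

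Suppose this run stops at an interior backbone node $u$, in a block of index $m$. Exactly one backbone edge at $u$ is reversed. By (7) and (9), $|v_u|\ge200Rm^2$, so $(\xi_u+v_u)^2\ge(199Rm^2)^2$. The sum of $\xi_k^2$ over this block and the $m-1$ blocks beyond it is at most $114m^3R^2/4$, which is smaller. These $m$ blocks together therefore contribute a nonnegative amount to $|\xi+v|^2-|\xi|^2$. The argument applies to both ends of the run, and the two groups of blocks are disjoint.

In each remaining block, all incident backbone edges point forward. There $v$ vanishes at $g$ and at every $h_s$. At the free nodes and at $h_0'$, it is an integer multiple of $w(h_0')\ge R$. Thus $(\xi_k+v_k)^2\ge\xi_k^2$ at all these nodes. Isolated nodes have $v_k=0$. This proves a).

*Step 4: A backward ordering that fits the noise.* Order the whole backbone backward. In each block, rank the free nodes by their values $-\xi_k$, and denote the sorted values by $z_{(1)}\le\dots\le z_{(b)}$. Choose integers $x_s\in[a_{s-1},a_s]$ for $1\le s\le M$. Insert the node of rank $k$ into the gap before $h_{s(k)}$, where $s(k)=\#\{s\ge1:x_s<k\}$.

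The coordinate of $v$ at this node is $q_{a_{s(k)}}-\mu$. We have $s(1)=0$, and $s(k)\in\{s-1,s\}$ for $a_{s-1}<k\le a_s$. By (8), the free nodes of the block contribute to $|\xi+v|^2$ at most
$$
3\sum_k(z_{(k)}-q_k)^2+3\sum_sn_sw_s^2+3b\mu^2\le3\sum_k(z_{(k)}-q_k)^2+O(R^2),
$$
whatever the choice of the $x_s$.

We use this choice to fit the noise at the hubs. For $s\ge1$, exactly $x_s$ free nodes of the block follow $h_s$, so (7) and the definition of $A_t$ give $v_{h_s}=w_s(x_s-\bar x_s)$. For $1\le s<M$, these values form a grid of spacing $w_s$ whose range covers $[-R/2,R/2]$, by (8). We can thus achieve $|\xi_{h_s}+v_{h_s}|\le w_s/2$, and these hubs contribute at most $R^2$ in total.

If $M\ge1$, take $x_M$ closest to $\bar x_M$, so that $|v_{h_M}|\le R/2$. At $h_0$, $g$ and $h_0'$, the vector $v$ vanishes, except at the two ends of the backbone, where it equals $\mp A_0=O(R)$. Adding all blocks and the isolated nodes gives
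$$
|\xi+v|^2\le3\,\Xi^2+O(rR^2),\qquad\Xi^2:=\sum_{\text{blocks}}\sum_k(z_{(k)}-q_k)^2. \tag{10}
$$

*Step 5: The order statistics.* Concavity also gives $H(u)\ge u(1-u)/2$, so $\Phi^{-1}(u)$ is a $2$-Lipschitz function of $\log\{u/(1-u)\}$. The logit of $\Phi(z_{(k)})$ is distributed as $\log\gamma_k-\log\gamma'_{b+1-k}$, for independent gamma variables with the indicated shapes. Since $\mathbb E\log^2(\gamma_k/k)=O(1/k)$, we obtain
$$
\mathbb E(z_{(k)}-q_k)^2=O\Big(\frac1k+\frac1{b+1-k}\Big),\qquad\mathbb E\,\Xi^2=O(r\log d).
$$
Sorting is a contraction, so $\Xi$ is a $1$-Lipschitz function of $\xi$. Gaussian concentration gives $P(\Xi>\mathbb E\,\Xi+R)\le e^{-R^2/2}\le1/d$. Together with (10), this proves b). ∎

## 4. Calibrated Confidence Regions for Total Causal Effects

A constant critical value cannot be both uniformly valid and close to the pointwise value $\chi^2_{1,1-\alpha}$. We now obtain both properties by estimating the set $V$, and then compare the resulting regions with all other valid methods.

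### 4.1. Critical Values from the Data

The data cannot tell which of the near orderings is the true one. However, the common noise $Z_n$ cancels in differences of their vectors $Y_n(G)$. For each candidate $G$, we therefore put
$$
\widehat V(G)=\{Y_n(G')-Y_n(G):G'\text{ an ordering}\}.
$$
For a finite set $V\ni0$, let $c(V)$ be the $(1-\alpha)$-quantile of $W^2+\Lambda_V(Z)$, where
$$
\Lambda_V(z)=|z|^2-\min_{v\in V}|z+v|^2\in[0,|z|^2].
$$
Then $\chi^2_{1,1-\alpha}\le c(V)\le\chi^2_{d,1-\alpha}$. Define $\widehat c(G)=c(\widehat V(G))$ if $i<_Gj$, and $\widehat c(G)=\min\{c(\widehat V(G)),\chi^2_{d-1,1-\alpha}\}$ otherwise. The calibrated region is
$$
\widehat C_n=\{\psi:\lambda_n^{(\psi)}(G)\le\widehat c(G)\text{ for some }G\}.
$$

**Theorem 4.1.** *Let $\alpha\in(0,1)$.*

*a) We have $\widehat C_n\subseteq C_n$ and $\lim_n\inf_{\Sigma\in\mathcal M}P_\Sigma(\psi(\Sigma)\in\widehat C_n)=1-\alpha$.*

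*b) For the dual likelihood, $\widehat C_n$ is a union over the orderings with $S_n(G)\le\widehat c(G)$. Such an ordering contributes the point $0$ if $j<_Gi$, and otherwise the interval with endpoints*
$$
\frac{\widehat\Sigma_{j,i|p(i)}}{\widehat\Sigma_{i,i|p(i)}}\pm\Big\{\widehat\Sigma_{j,j|p(i)\cup\{i\}}\big(Ke^{\widehat c(G)/(nd)}-Q(G)\big)\Big\}^{1/2}.
$$

*c) Fix $\Sigma\in\mathcal M$. With probability tending to one, exactly the valid orderings contribute. For each of them, $\widehat c(G)\to\chi^2_{1,1-\alpha}$ in probability, and the half-width of any interval in b) is*
$$
(1+o_P(1))\Big\{\chi^2_{1,1-\alpha}\,\Sigma_{j,j|p(i)\cup\{i\}}/(n\sigma^2)\Big\}^{1/2}.
$$

The last expression is the half-width of the regression interval for a known ordering $G$. The corresponding interval in $C_n$ is asymptotically longer by the factor $(\chi^2_{d,1-\alpha}/\chi^2_{1,1-\alpha})^{1/2}$, which is about $2.2$ for $d=10$ and $\alpha=0.05$.

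*Proof.* The inclusion follows from the bounds on $\widehat c(G)$. Part b) follows by minimizing the second expression in (1) under (2), because $\sum_{k>_Gi}s_k\widehat L_{j,k}^2=\widehat\Sigma_{j,j|p(i)\cup\{i\}}$.

Consider a settled sequence and its true effects $\psi_n$. By Theorem 3.1a), each element of $\widehat V(G_0)$ either converges in probability to the corresponding element of $V$ or diverges. A vector with $|v|>2|z|$ does not affect $\Lambda_V(z)$, so $\Lambda_{\widehat V(G_0)}\to\Lambda_V$ locally uniformly in probability. The distribution function of $W^2+\Lambda_V(Z)$ is continuous and strictly increasing on $(0,\infty)$. Hence $c(\widehat V(G_0))\to c(V)$ in probability.

If $i<_{G_0}j$, then $\lambda_n^{(\psi_n)}(G_0)\to W^2+\Lambda_V(Z)$ in distribution, and $G_0$ accepts $\psi_n$ with limiting probability $1-\alpha$. If $j<_{G_0}i$, the limit is $\Lambda_V(Z)$. It lies strictly below $c(V)$ with probability at least $1-\alpha$, and the same holds for $\chi^2_{d-1,1-\alpha}$. This proves that the asymptotic worst-case coverage is at least $1-\alpha$.

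For fixed $\Sigma$, we have $V=\{0\}$, and every valid ordering can serve as $G_0$. Thus $S_n(G)\to0$ and $\widehat c(G)\to\chi^2_{1,1-\alpha}$ for valid $G$, while $S_n(G)\to\infty$ for all others. The half-width follows from
$$
Ke^{\widehat c(G)/(nd)}-Q(G)=Q(G)\big(e^{\{\widehat c(G)-S_n(G)\}/(nd)}-1\big)
$$
and $Q(G)\to d/\sigma^2$. This proves c). If there is only one valid ordering and $i$ precedes $j$ in it, the coverage tends to $1-\alpha$, which completes a). ∎

The quantile $c(\widehat V(G))$ can be evaluated by simulating $(Z,W)$, without refitting any model. It is needed only for orderings with $S_n(G)\le\chi^2_{d,1-\alpha}$.

### 4.2. A Lower Bound for All Methods

Theorem 3.4 concerns two particular statistics. To compare arbitrary methods, we measure the evidence available against a false effect $\psi$ by
$$
\Delta_n(\Sigma,\psi)=2n\inf_{\Sigma'\in\mathcal M_\psi}\mathrm{KL}\big(N(0,\Sigma),N(0,\Sigma')\big).
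$$
When the ordering is known, a large constant separation suffices to exclude $\psi$, whatever the dimension. When it is unknown, the required separation is linear in $d$ up to logarithmic factors.

**Theorem 4.2.** *There are absolute constants $c_1,c_2>0$ such that the following holds for every $\alpha\in(0,1)$ and all sufficiently large $d$.*

*a) If $\Sigma_n\in\mathcal M$ and $\liminf_n\Delta_n(\Sigma_n,\psi_n)\ge33d$, then $\limsup_nP_{\Sigma_n}(\psi_n\in C_n)\le3e^{-0.8d}$. The same bound holds for $\widehat C_n$.*

*b) Let $\widetilde C_n$ be any regions with $\liminf_n\inf_{\Sigma\in\mathcal M}P_\Sigma(\psi(\Sigma)\in\widetilde C_n)\ge1-\alpha$. Then there are $\Sigma_n\in\mathcal M$ and $\psi_n$ with*
$$
\liminf_n\Delta_n(\Sigma_n,\psi_n)\ge\frac{c_1d}{\log^2d}\qquad\text{and}\qquad\liminf_nP_{\Sigma_n}(\psi_n\in\widetilde C_n)\ge1-\alpha-\frac{c_2}{\log d}.
$$

*Proof.* Minimizing the divergence is the same as maximizing the ordinary likelihood with $\Sigma_n$ in place of $\widehat\Sigma$. Hence
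$$
\Delta_n(\Sigma_n,\psi_n)=\min_G\{F_n(v_n(G))+\bar E_n(G)\}, \tag{11}
$$
where $F_n$ carries the plus sign and $\bar E_n(G)$ is the ordinary version of $E_n^{(\psi_n)}(G)$ computed from $\Sigma_n$.

For a), pass to a settled subsequence along which the population version of each $T_n(G)$ converges to some $t(G)\in[-\infty,\infty]$. If $G$ is far or $t(G)$ is infinite, then $\lambda_n^{(\psi_n)}(G)\to\infty$ by (3) and Theorem 3.1. For every other $G$, Lemma 3.2 and (11) give $|v(G)|^2+t(G)^2\ge33d$. Moreover, $T_n(G)-t(G)$ is zero or asymptotically standard normal, and it depends on $G$ only through $p(i)$.

By Gaussian and chi-square tail bounds, $|Z_n|^2$ and all the squares $(T_n(G)-t(G))^2$ are at most $4d$, outside an event of asymptotic probability at most $e^{-0.8d}+2^{d+1}e^{-2d}\le3e^{-0.8d}$. Outside this event, Theorem 3.1 and the triangle inequality give
$$
\lambda_n^{(\psi_n)}(G)\ge(\sqrt{33}-\sqrt8)^2d-4d+o_P(1)\ge4.5d+o_P(1).
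$$
Since $\chi^2_{d,1-\alpha}\le4d$ for large $d$, this proves a). Part b) is proved in Appendix A. ∎

## 5. Conclusion

In linear Gaussian models with equal error variances, the likelihood ratio for one total effect needs one degree of freedom at each fixed parameter and essentially $d$ degrees of freedom uniformly. The difference is produced by effects of order $n^{-1/4}$, whose directions influence the likelihood without being determined by it. The critical values of Strieder and Drton are thus asymptotically the best constants. Their conservativeness at fixed parameters can still be removed, because the relevant geometry of the competing orderings can be estimated.

Our results let $n$ tend to infinity first, and the constants in the lower bounds are large. They do not identify the best constant critical value for a small $d$, and we have not studied the finite-sample performance of $\widehat C_n$. The exact order of the deficit in (5) remains open, as does the need for the logarithmic factor in Theorem 4.2. Calibration also leaves the search over orderings in place, so the computation remains at least exponential in the worst case.

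## References

Andrews, D. W. K. and Guggenberger, P. (2010). Asymptotic size and a problem with subsampling and with the $m$ out of $n$ bootstrap. *Econometric Theory* 26, 426–468.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89, 1012–1016.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. *Biometrika* 106, 973–980.

Drton, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.* 37, 979–1012.

Evans, R. J. (2020). Model selection and local geometry. *Ann. Statist.* 48, 3513–3544.

Horn, R. A. and Johnson, C. R. (2013). *Matrix Analysis*, 2nd ed. Cambridge University Press.

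Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45, 2218–2247.

Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101, 219–228.

Postnikov, A. (2009). Permutohedra, associahedra, and beyond. *Int. Math. Res. Not.* 2009, 1026–1106.

Robins, J. M., Scheines, R., Spirtes, P. and Wasserman, L. (2003). Uniform consistency in causal inference. *Biometrika* 90, 491–515.

Strieder, D. and Drton, M. (2023). Confidence in causal inference under structure uncertainty in linear causal models with equal variances. *J. Causal Inference* 11.

Strieder, D. and Drton, M. (2024). Dual likelihood for causal inference under structure uncertainty. arXiv:2402.08328.

Strieder, D., Freidling, T., Haffner, S. and Drton, M. (2021). Confidence in causal discovery with linear causal models. *Proceedings of UAI 2021*, PMLR 161, 1217–1226.

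Wang, Y. S., Kolar, M. and Drton, M. (2023). Confidence sets for causal orderings. arXiv:2305.14506.

Zhao, R. (2026). How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256.

## Appendix A. Proof of the Lower Bound for All Methods

We use the blocks of Section 3.3 to build two families of orderings that are far apart but have nearly identical mixtures. Moment matching is a standard device for this purpose (Cai and Low, 2011), and Chebyshev nodes play a similar role in Kong and Valiant (2017).

*The network.* Let $b=\lceil2\log d\rceil$ and $A=\sqrt d/\log d$. Define $\theta,\theta'\in\mathbb R^b$ by
$$
\theta_k=\tfrac14\cos\frac{2k\pi}b,\qquad\theta_k'=\tfrac14\cos\frac{(2k+1)\pi}b.
$$
For $\ell<b$, the sum $\sum_k\cos^\ell(\phi+2k\pi/b)$ does not depend on $\phi$. Thus $\theta$ and $\theta'$ have the same power sums of all orders below $b$, and $|\theta|^2=|\theta'|^2=b/32$.

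Take $\lfloor d/(8b)\rfloor$ blocks with $b$ free nodes each. Choose the hub weights so that the nonzero forward loads of a free node are the numbers $1+\theta_k$, and its nonzero backward loads are the numbers $1+\theta_k'$. A block has at most $4b$ nodes, and the edges between its hubs and its free nodes have total weight at most $5b/2$. Attach $\nu=\lfloor d/4\rfloor$ leaves to each end of the backbone by edges of weight $A/\nu$. The remaining nodes stay isolated. Let $ij$ be the backbone edge between the first two blocks.

A *forward configuration* orders the backbone forward, with the leaves at $u_1$ before it and the leaves at $u_T$ after it. In each block it gives the free nodes a permutation of the loads $1+\theta_k$. A *backward configuration* reverses the backbone, exchanges the positions of the two groups of leaves, and uses permutations of the loads $1+\theta_k'$.

Within each type of configuration, the last term of (7) does not depend on the permutations. Let $e(u_t)$ be its backward value minus its forward value, and set $A_0=A$ and $A_t=A_{t-1}+e(u_t)$. Each edge contributes its weight to exactly one load, and $\sum_k\theta_k=\sum_k\theta_k'$. Hence $e$ sums to zero over each block, so $A_T=A$ and $|A_t-A|\le5b/2$. The leaves supply the terms $A_0$ and $A_T$ in (7). Every backbone node therefore has the same load in all configurations.

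Apply Lemma 3.5 with each configuration as the true ordering. All forward configurations have the same effect $\psi_n=(2/n)^{1/4}\sqrt A\ne0$.

*Separation.* Let $G_0$ be a backward configuration, and let $G$ be admissible with $i<_Gj$. If $G$ orients some backbone edge backward, then some interior backbone node meets one forward and one backward edge. By (7), its loads under $G$ and $G_0$ differ by at least $A-5b\ge A/2$.

Otherwise, every free node has a load in $\{0,1+\theta_1,\dots,1+\theta_b\}$ under $G$. When folded into $[0,\pi]$, the angles that define $\theta$ and $\theta'$ are even and odd multiples of $\pi/b$, respectively. A fixed fraction of the latter lie in $[\pi/4,3\pi/4]$. For these, $1+\theta_k'$ has distance at least a constant times $1/b$ from the forward loads. The total number of free nodes is of order $d$.

In both cases, $|\omega(G)-\omega(G_0)|^2\ge c_1d/\log^2d$. Inadmissible orderings are far, and $\psi_n\ne0$. Hence (11) gives
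$$
\liminf_n\Delta_n(\Sigma_n^{G_0},\psi_n)\ge c_1d/\log^2d. \tag{12}
$$

*Comparison of the mixtures.* Draw the permutations uniformly and independently over the blocks. Let $P_n$ and $P_n'$ be the resulting laws of the sample under forward and backward configurations.

In Lemma 3.5, all configurations $G$ share the matrix $L_0$ and the off-diagonal part of $\Gamma$. By (6), the diagonal of $\Gamma$ equals a common vector minus $\sqrt{2/n}\,\omega(G)$, up to $O(n^{-3/4})$. Also, $\Gamma\to I$. By local asymptotic normality, the finitely many likelihood ratios converge jointly to those of the family $N(\omega(G),I_d)$. They are uniformly integrable, because they are nonnegative and their limits have mean one. Thus $\mathrm{TV}(P_n,P_n')$ converges to the total variation distance between the two corresponding mixtures of $N(\omega(G),I_d)$.

These mixtures factor over the groups of free nodes and the remaining coordinates. The backbone and the isolated nodes contribute nothing to their distance. The leaves contribute at most the distance between their mean vectors, which is $A\sqrt{2/\nu}=O(1/\log d)$.

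For the free nodes of one block, let $\Theta$ and $\Theta'$ be random permutations of $\theta$ and $\theta'$. Their mixed moments of degree below $b$ agree, since these are symmetric polynomials and hence polynomials in the matching power sums. Let $\varphi$ be the standard normal density on $\mathbb R^b$, and put $p(x)=\mathbb E\varphi(x-\Theta)$ and $p'(x)=\mathbb E\varphi(x-\Theta')$. Use the identity $\int\varphi(x-a)\varphi(x-a')/\varphi(x)\,dx=e^{a^Ta'}$ and expand the exponential. With the Cauchy–Schwarz inequality, this gives
$$
\Big(\int|p-p'|\Big)^2\le\int\frac{(p-p')^2}\varphi=\sum_{\ell\ge b}\frac{|\mathbb E\Theta^{\otimes\ell}-\mathbb E(\Theta')^{\otimes\ell}|^2}{\ell!}\le4\sum_{\ell\ge b}\frac{(b/32)^\ell}{\ell!}\le5e^{-2b}\le5d^{-4}.
$$
Summing over the blocks yields $\lim_n\mathrm{TV}(P_n,P_n')\le c_2/\log d$.

Uniform coverage implies $\liminf_nP_n(\psi_n\in\widetilde C_n)\ge1-\alpha$. Therefore $\liminf_nP_n'(\psi_n\in\widetilde C_n)\ge1-\alpha-c_2/\log d$. For each $n$, choose a backward configuration under which the probability of $\psi_n\in\widetilde C_n$ is at least its average. There are finitely many configurations, so (12) holds along the chosen sequence. This proves Theorem 4.2b). ∎
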